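# A speed limit for synchronizing neutrally stable systems via topology-independent linear time-invariant feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identical discrete-time linear systems that are neutrally stable and detectable can be synchronized over all fixed connected directed networks by a single output feedback gain. We ask how fast this can be done. Let the systems have $m$ independent outputs, let $\theta_j$ be the cyclically ordered arguments of their unit-circle eigenvalues, and let $\tau$ solve $\sum_j\exp\big(1/(\tau(\theta_{j+m}-\theta_j))\big)=\tau$. Consider any linear time-invariant law, of any order, that uses only relative outputs and synchronizes all connected networks. We show that its convergence rate is $O(1/\tau)$ on every fixed network with at least $2m+2$ distinct eigenvalues. When all eigenvalues of the systems are on the unit circle, we construct a dynamic law that attains this bound, up to a factor depending only on the network and on $m$. For laws of a given order, static gains included, a second bound holds on every network. The dual problem has the same answers.

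## 1 Introduction

A feedback law that synchronizes coupled systems is most useful when it can be designed without knowing the network. Tuna [1] proved that such a law exists for every discrete-time linear system that is neutrally stable and detectable. One static gain, computed from a single system, synchronizes any number of copies over any fixed connected directed network. We call a law with this property *universal*.

One line of later work asks which systems admit a universal law. The continuous-time case is treated in [2]. Controllers that exchange their internal states are used in [3, 4], and [4] also gives a short spectral proof of Tuna's theorem. For dynamic laws that use only relative outputs, Liu, Saberi and Stoorvogel [5] give sufficient conditions, which are necessary for single-input single-output systems. The failure of fixed gains for chains of integrators on growing networks is studied in [6].

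A second line asks what can be achieved when the spectrum of the network is partly known. You and Xie [7] relate the admissible spectra to the product of the unstable eigenvalues of a system, and optimal convergence rates are studied in [8, 9]. Suppose there is one output, all $n$ eigenvalues of the system are on the unit circle, and the nontrivial eigenvalues of the network are known to have modulus at most $\sigma$. Then the rate $n^{-1}\log(1/\sigma)$ is attainable wherever the $n$ eigenvalues lie.

We show that universal laws behave differently. They are slow whenever $m+1$ frequencies of the system are close together, where $m$ is the number of independent outputs. On a network with at least $2m+2$ distinct eigenvalues, this holds even if the law has arbitrarily high order and is tuned for that network. The limit is set by a number $\tau$ computed from the gaps between the frequencies. When all eigenvalues are on the unit circle, a matching construction shows that $\tau$ is the optimal time constant up to constant factors. We know of no earlier bound of this kind.

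For a harmonic oscillator that turns by a small angle $\theta$ per step, we also obtain the constants.

| Law | Networks | Rate as $\theta\to0$ |
|---|---|---|
| the gain of [1] | complete | $\sim\theta^2/2$ |
| best universal static gain | complete (no other is faster) | $\sim\theta$ |
| best universal law of any order | worst case for a given $\sigma$ | $\sim(\theta/\pi)\log(1/\theta)$ |
| a static gain that need not be universal | worst case for a given $\sigma$ | $\ge\frac12\log(1/\sigma)$ |

All rates are asymptotic decay rates. Nonlinear laws, time-varying laws and laws that exchange controller states are not covered. We do not determine the best static gain for a general system.

The proofs borrow several tools: the spectral Schwarz lemma, the Kolmogorov–Smirnov estimate for functions of bounded argument [10], and Dufresnoy's extension of Montel's theorem [11, 12]. The use of omitted values is familiar from simultaneous stabilization [13]. Our interpolation by squared Fejér kernels adapts the construction of Candès and Fernandez-Granda [14] for super-resolution.

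Sections 2 and 3 fix the notation and the problem. Section 4 treats laws of a given order, and Section 5 laws of arbitrary order. Section 6 contains the construction and the main theorem. Sections 7 and 8 deal with the oscillator and the dual problem.

## 2 Notation and definitions

The spectral radius of $M$ is $\varrho(M)$, and $M$ is *Schur* if $\varrho(M)<1$. The imaginary unit is $\mathrm i$, and $\|t\|$ is the distance from $t\in\mathbb R$ to $2\pi\mathbb Z$. We write $X\lesssim Y$ if $X\le cY$ for an absolute constant $c$.

A matrix $A$ is *neutrally stable* if $\varrho(A)\le1$ and its eigenvalues of modulus one are semisimple. A pair $(C,A)$ is *detectable* if $Cv\ne0$ for every eigenvector $v$ of $A$ whose eigenvalue has modulus at least one.

A matrix $\Lambda=[\lambda_{ij}]\in\mathbb R^{p\times p}$, $p\ge2$, is *connected* if it is row stochastic, its diagonal is positive, and some node of its graph can be reached from all others. Then $1$ is a simple eigenvalue. The other eigenvalues are called *nontrivial*, and their largest modulus $\sigma(\Lambda)$ is less than one. The *complete network* is $\mathbf 1\mathbf 1^T/p$, where $\mathbf 1$ is the vector of ones. Its only nontrivial eigenvalue is $0$.

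## 3 Problem statement

### 3.1 Systems under study

The array is that of [1]:
$$x_i^+=Ax_i+u_i,\qquad y_i=Cx_i,\qquad z_i=\sum_{j=1}^p\lambda_{ij}(y_j-y_i),\qquad i=1,\dots,p,$$
with $x_i\in\mathbb R^n$ and $y_i\in\mathbb R^m$. A *law of order* $q\ge0$ is a real system
$$\eta_i^+=F\eta_i+Ez_i,\qquad u_i=D\eta_i+Lz_i,\qquad \eta_i\in\mathbb R^q .$$
Static gains are the laws of order zero. Put
$$\mathbf A=\begin{bmatrix}A&D\\0&F\end{bmatrix},\quad \mathbf L=\begin{bmatrix}L\\E\end{bmatrix},\quad \mathbf C=[\,C\ \ 0\,],\quad M(\lambda)=\mathbf A+(\lambda-1)\mathbf L\mathbf C.\tag{1}$$

The closed-loop matrix is $I_p\otimes\mathbf A+(\Lambda-I_p)\otimes\mathbf{LC}$. Triangularizing $\Lambda$ in a basis that starts with $\mathbf 1$ shows that the differences between the states $(x_i,\eta_i)$ evolve with the eigenvalues of $M(\lambda)$, where $\lambda$ runs over the nontrivial eigenvalues of $\Lambda$. The *rate* of the law on $\Lambda$ is therefore
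$$\gamma(\Lambda)=-\log\max\{\varrho(M(\lambda)):\lambda\text{ is a nontrivial eigenvalue of }\Lambda\}.$$
The law is *universal* if $\gamma(\Lambda)>0$ for every connected $\Lambda$. For $0<\sigma<1$, let $\gamma_\sigma$ be the infimum of $\gamma(\Lambda)$ over connected $\Lambda$ with $\sigma(\Lambda)\le\sigma$.

### 3.2 Assumptions made

The following hold throughout.

**(A1)** $A$ is neutrally stable and has $n_1\ge1$ eigenvalues on the unit circle.

**(A2)** $(C,A)$ is detectable and $C$ has full row rank $m$.

The rank condition only removes redundant outputs. Let $\rho_s$ be the largest modulus of an eigenvalue of $A$ inside the unit circle, with $\rho_s=0$ if there is none.

List the arguments of the unit-circle eigenvalues, with multiplicity, as $0\le\theta_1\le\dots\le\theta_{n_1}<2\pi$. Extend the list by $\theta_{j+n_1}=\theta_j+2\pi$, and set
$$\delta_j=\theta_{j+m}-\theta_j,\qquad \delta=\min_j\delta_j .$$
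By (A1) and (A2), no unit-circle eigenvalue has multiplicity above $m$, so $\delta>0$. Define $\tau>0$ by
$$\sum_{j=1}^{n_1}\exp\frac1{\tau\delta_j}=\tau.\tag{2}$$
The solution is unique because the left side decreases in $\tau$. It satisfies $\tau\log(\tau/n_1)\le1/\delta\le\tau\log\tau$. Thus $\tau\sim1/(\delta\log(1/\delta))$ as $\delta\to0$ with $n_1$ fixed. For equally spaced eigenvalues, $\tau$ is of order $n_1$.

### 3.3 Objectives

We seek *a bound on the rate that holds for all universal laws*, and *a procedure that produces a universal law meeting this bound*.

## 4 A preliminary result

Given a law, define
$$\chi_\lambda(w)=\det(I-wM(\lambda)),\qquad T(w)=w\,\mathbf C(I-wM(0))^{-1}\mathbf L .$$
Since $M(\lambda)=M(0)+\lambda\mathbf{LC}$, we have
$$\chi_\lambda(w)=\chi_0(w)\det(I_m-\lambda T(w)).\tag{3}$$

**Lemma 1.** *Every law satisfies $e^{-\gamma_\sigma}=\max_{|\lambda|\le\sigma}\varrho(M(\lambda))$. If the law is universal, then $M(0)$ is Schur, $\varrho(M(\lambda))\le1$ for $|\lambda|\le1$, and $\varrho(T(w))\le|w|$ for $|w|<1$.*

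**Proof.** Let $Z$ be the cyclic shift on $\mathbb R^p$ and let $0\le s<1$. The matrix $(1-s)\mathbf 1\mathbf 1^T/p+sZ$ is connected, with nontrivial eigenvalues $se^{2\pi\mathrm ik/p}$ for $1\le k<p$. As $p$ and $s\le\sigma$ vary, these are dense in $|\lambda|\le\sigma$ and include $0$. Continuity of $\varrho$ gives all the claims about $M$.

By (3), a universal law then has $\varrho(T(w))\le1$ for $|w|<1$. So $\operatorname{tr}T(w)^k$ is bounded by $m$ in the disc and vanishes to order at least $k$ at $0$. Hence $|\operatorname{tr}T(w)^k|\le m|w|^k$. Now use $\varrho(T)=\limsup_k|\operatorname{tr}T^k|^{1/k}$. ∎

Let $p_a(\theta)=(1-|a|^2)/|1-ae^{\mathrm i\theta}|^2$ for $|a|<1$, and let $p_a=0$ for $|a|=1$. For a universal law, and $|\lambda|<1$ with $M(\lambda)$ Schur, put
$$f_\lambda=\frac{\chi_1}{\chi_\lambda},\qquad \varphi_\lambda=\sum_{b}p_b-\sum_a p_a .$$
Here $b$ runs over the $n+q$ eigenvalues of $M(\lambda)$ and $a$ over those of $\mathbf A$. At $w=e^{\mathrm i\theta}$ we have $2\operatorname{Re}\frac{-aw}{1-aw}=1-p_a(\theta)$. Hence, away from the zeros of $f_\lambda$,
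$$\varphi_\lambda(\theta)=2\operatorname{Re}\frac{wf_\lambda'(w)}{f_\lambda(w)}=2\frac{d}{d\theta}\arg f_\lambda(e^{\mathrm i\theta}).\tag{4}$$

**Lemma 2.** *If a compact interval $I$ contains $N$ terms of $(\theta_j)_{j\in\mathbb Z}$, then $\int_I\varphi_\lambda\ge2\pi(N-m)$.*

**Proof.** For $|w|<1$, let $t_1,\dots,t_m$ be the eigenvalues of $T(w)$. By (3),
$$(1-\lambda)^mf_\lambda(w)=\prod_{l=1}^m\Big(\frac1{1-\lambda}+\frac{t_l}{1-t_l}\Big)^{-1}.$$
Each factor has positive real part, because $\operatorname{Re}\frac1{1-\lambda}>\frac12$ and $\operatorname{Re}\frac{t_l}{1-t_l}>-\frac12$. The sum of the principal arguments of the factors is continuous in $w$. So a continuous branch of $\arg f_\lambda$ in the disc takes its values in an interval of length $m\pi$.

The boundary values of this branch have derivative $\varphi_\lambda/2$, except for a downward jump of $\pi$ at $w=1/a$ for each unit-circle eigenvalue $a$ of $\mathbf A$. The spectrum of $A$ is closed under conjugation, so at least $N$ jumps, counted with multiplicity, occur in $I$. For every slightly larger open interval $I'$ we get $\frac12\int_{I'}\varphi_\lambda-N\pi\ge-m\pi$. Let $I'$ shrink to $I$. ∎

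This already limits every law of a given order.

**Theorem 1.** *Suppose a closed arc of length $\ell<2\pi$ on the unit circle contains $N>m$ eigenvalues of $A$. Then every universal law of order $q$ satisfies, on every connected $\Lambda$,*
$$\tanh\frac{\gamma(\Lambda)}2\le\tan\frac\ell4\;\cot\frac{\pi(N-m)}{2(n+q)} .\tag{5}$$

**Proof.** Let $\lambda$ be a nontrivial eigenvalue of $\Lambda$ and let $\rho=e^{-\gamma(\Lambda)}$. Each eigenvalue $b$ of $M(\lambda)$ has $|b|\le\rho$. So the integral of $p_b$ over an arc of length $\ell$ is at most $4\arctan\big(\frac{1+\rho}{1-\rho}\tan\frac\ell4\big)$. Since $\varphi_\lambda\le\sum_bp_b$, Lemma 2 gives
$$2\pi(N-m)\le4(n+q)\arctan\Big(\frac{1+\rho}{1-\rho}\tan\frac\ell4\Big),$$
which is (5). ∎

## 5 A speed limit for laws of any order

The bound (5) weakens as $q$ grows. The next bounds do not involve $q$.

**Theorem 2.** *For every universal law and every $\sigma\in(0,1)$,*
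$$\gamma_\sigma\le\frac{m\delta}{2\pi}\log\frac{1+1/\sigma}{1-e^{-\gamma_\sigma}}\qquad\text{and}\qquad\gamma_\sigma\le\frac{2m^2\sqrt{2+2/\sigma}}{\tau}.\tag{6}$$

**Proof.** It suffices to prove both inequalities with $\gamma_\sigma$ replaced by any $\gamma\in(0,\gamma_\sigma)$. Put $R=e^\gamma$ and $f=f_0=\det(I-T)$. By Lemma 1 and (3), $T$ is analytic on $|w|\le R$ and $\varrho(T(w))<1/\sigma$ there. Hence $|f|\le(1+1/\sigma)^m$ on that disc.

Consider $g(w)=f(w)/f(1/w)$. Since $f$ is real rational, $|g|=1$ on the unit circle. Since $f$ has no zeros in $|w|<1$, the function $g$ has no poles in $1\le|w|\le R$. By (4), the outward radial derivative of $\log|g|$ on the unit circle is $\varphi_0$. On the outer circle,
$$\log|g(Re^{\mathrm i\theta})|\le\psi(\theta):=m\log(1+1/\sigma)-\log|f(e^{\mathrm i\theta}/R)| .$$

Let $V$ be harmonic in the annulus, equal to $0$ on the inner circle and to $\psi$ on the outer one. Subharmonicity gives $\log|g|\le V$, with equality on the inner circle. Thus $\varphi_0\le\partial_rV|_{r=1}$.

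The linear map $\psi\mapsto\gamma\,\partial_rV|_{r=1}$ commutes with rotations and fixes constants. It is positive by the maximum principle. It is therefore convolution with a probability measure $\kappa$, and
$$\gamma\varphi_0\le\kappa*\psi .\tag{7}$$

By Lemma 1, $|f(e^{\mathrm i\theta}/R)|\ge(1-e^{-\gamma})^m$, so $\psi\le m\log\frac{1+1/\sigma}{1-e^{-\gamma}}$. By Lemma 2, the integral of $\varphi_0$ over $I_j=[\theta_j,\theta_{j+m}]$ is at least $2\pi$. With (7), this proves the first inequality.

For the second, note that $|\arg f|<m\pi/2$ in the unit disc, since $f=\prod_l(1-t_l)$. So the branch of $f^{-1/(2m)}$ that equals $1$ at $0$ has modulus at most $\sqrt2$ times its real part. The mean of its modulus on $|w|=1/R$ is thus at most $\sqrt2$. By (7) and Jensen's inequality,
$$\int_0^{2\pi}e^{\gamma\varphi_0/(2m)}\le\int_0^{2\pi}e^{\psi/(2m)}\le2\pi c_\sigma,\qquad c_\sigma:=\sqrt{2+2/\sigma}.$$
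The intervals $I_1,\dots,I_{n_1}$ cover the circle exactly $m$ times. Jensen's inequality on each of them gives
$$\sum_{j=1}^{n_1}\delta_je^{\xi_j}\le2\pi mc_\sigma,\qquad \xi_j:=\frac{\pi\gamma}{m\delta_j}.$$
Since $e^{\xi/2}\ge\xi$, it follows that $\sum_je^{\xi_j/2}\le t$, where $t=2m^2c_\sigma/\gamma$. Also $1/(t\delta_j)\le\xi_j/2$. Hence $\sum_je^{1/(t\delta_j)}\le t$, and (2) yields $\tau\le t$. ∎

Theorem 2 concerns the worst network in a class. To pass to one given network we use Dufresnoy's theorem [11] (see also [12]):

*The holomorphic maps from the unit disc into complex projective space $\mathbb P^m$ that omit $2m+1$ fixed hyperplanes in general position form a normal family.*

In particular, these maps are equicontinuous at $0$.

**Lemma 3.** *Let $\Lambda$ be connected, with at least $2m+2$ distinct eigenvalues. There is $c>0$, depending only on $\Lambda$ and $m$, such that $\gamma_{1/2}\ge c\,\gamma(\Lambda)$ for every universal law.*

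**Proof.** Fix $2m+1$ distinct nontrivial eigenvalues $\lambda_k$. Let $0<\gamma<\gamma(\Lambda)$ and $R=e^\gamma$. For $|w|<R$, the polynomial $\lambda\mapsto\chi_\lambda(w)$ has degree at most $m$ and vanishes at no $\lambda_k$. Its coefficients define a holomorphic map $\Psi(w)\in\mathbb P^m$. This map omits the hyperplanes of polynomials that vanish at $\lambda_k$, and these are in general position by the Vandermonde determinant.

Let $\mathcal K\subset\mathbb P^m$ consist of the polynomials without roots in $|\lambda|<1$. Let $\mathcal O$ consist of those without roots in $|\lambda|\le1/2$. Then $\mathcal K$ is compact, $\mathcal O$ is open, and $\mathcal K\subset\mathcal O$. By Lemma 1, $\Psi(w_0)\in\mathcal K$ for $|w_0|<1$.

Apply Dufresnoy's theorem to the maps $\zeta\mapsto\Psi(w_0+(R-1)\zeta)$. There is $c\in(0,1)$, depending only on the $\lambda_k$, such that they all send $|\zeta|<c$ into $\mathcal O$. So $\chi_\lambda(w)\ne0$ for $|\lambda|\le1/2$ and $|w|<1+c(R-1)$. By concavity of the logarithm, $\gamma_{1/2}\ge\log(1-c+ce^\gamma)\ge c\gamma$. ∎

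## 6 Fast synchronization via output feedback

We now construct a law whose rate is of order $1/\tau$. The analytic part of the construction is the following fact.

**Fact 1.** *There is an absolute constant $K\ge1$ with the following property. Let $w_j=e^{\mathrm i\omega_j}$ be finitely many distinct points, and let $d_j=\min_{i\ne j}\|\omega_i-\omega_j\|$, with $d_j=\infty$ for a single point. Suppose $\gamma>0$ and*
$$\gamma\sum_j\exp(K+K\gamma/d_j)\le1.\tag{8}$$
*Then there is a polynomial $f$ with $f(0)=1$ and $f(w_j)=0$ for all $j$, such that $\operatorname{Re}f\ge0$ on $|w|\le1$ and $\operatorname{Re}f\ge-1$ on $|w|\le e^\gamma$.*

**Proof.** If there are no points, take $f=1$. Otherwise $\gamma<1$. We will choose first a small absolute $\varepsilon\le1/4$ and then $K$. Implied constants depend on neither.

We seek $f=W(1-H)$. The polynomial $H$ peaks at the points $w_j$. The weight $W$ is small where the points are crowded, and so offsets the growth of $H$ outside the disc.

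*The weight.* Put $\mu_j=\gamma\exp(K+K\gamma/d_j)$ and
$$\Phi(w)=1-\sum_j\mu_j+\sum_j\mu_j\frac{w_j+e^{-2\gamma}w}{w_j-e^{-2\gamma}w}.$$
Then $\Phi(0)=1$, and by (8), $\operatorname{Re}\Phi>0$ in $|w|<e^{2\gamma}$. Also $\operatorname{Re}\Phi(w_j)\ge\mu_j\coth\gamma\ge\mu_j/\gamma$, so
$$h_j:=\log|\Phi(w_j)|\ge K(1+\gamma/d_j).$$
By the Schwarz–Pick lemma, $\log|\Phi|$ is 1-Lipschitz for the hyperbolic metric (of curvature $-1$) of that disc. Hence, for $w=re^{\mathrm i\theta}$ with $1\le r\le e^\gamma$,
$$\big|\log|\Phi(w)|-h_j\big|\le2\log(1+\|\theta-\omega_j\|/\gamma)+O(1).\tag{9}$$

Let $W$ be a Taylor polynomial of $\Phi^{-\varepsilon}$ at $0$ with $|W\Phi^\varepsilon-1|\le\varepsilon$ on $|w|\le e^\gamma$. Then $W(0)=1$, and on this disc $|W|\le2|\Phi|^{-\varepsilon}$ and $|\arg W|\le\pi\varepsilon$. Since $\arg W$ is harmonic, the function $\alpha(\theta)=\arg W(e^{\mathrm i\theta})$ satisfies
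$$|\alpha^{(s)}|\lesssim\varepsilon\gamma^{-s},\qquad s=0,1,2.\tag{10}$$

*The widths of the peaks.* Put $k_j=\lceil h_j/(\varepsilon K\gamma)\rceil$ and $\ell_j=1/(\varepsilon k_j)$. Then $k_j\le2h_j/(\varepsilon K\gamma)$ and $\ell_j\le\min\{\gamma,d_j\}$. We claim that if $w_i$ is a point nearest to $e^{\mathrm i\theta}$, then
$$\sum_{j\ne i}\Big(\frac{k_j}{k_i}\Big)^s(1+k_j\|\theta-\omega_j\|)^{-3}\lesssim\varepsilon^3,\qquad s=0,1,2.\tag{11}$$

Write $\Delta_j=\|\omega_i-\omega_j\|\ge\max\{\ell_i,\ell_j\}$. By (9) and $h_j\ge1$,
$$\ell_j/\ell_i\le2h_i/h_j\lesssim1+\Delta_j/\gamma\le2\Delta_j/\ell_j ,$$
so $\ell_j^2\lesssim\ell_i\Delta_j$. Since $\|\theta-\omega_j\|\ge\Delta_j/2$, the $j$th term of (11) is at most
$$8\varepsilon^3\ell_i^s\ell_j^{3-s}/\Delta_j^3\lesssim\varepsilon^3\ell_i\ell_j/\Delta_j^2 .$$
The arcs of length $\ell_j$ centred at $w_j$ do not overlap. On the $j$th arc, the angular distance to $w_i$ lies between $\ell_i/2$ and $3\Delta_j/2$. Thus $\sum_{j\ne i}\ell_j/\Delta_j^2\lesssim\int_{\ell_i/2}^\infty x^{-2}dx=2/\ell_i$, and (11) follows.

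*The peaks.* Define
$$P_k(w)=w^2\Big(\frac{1+w+\dots+w^{k-1}}k\Big)^4,\qquad Q_k(w)=2(w^k-1)P_k(w).$$
Then $P_k(e^{\mathrm it})=e^{2\mathrm ikt}s_k(t)^4$, where $s_k(t)=\frac{\sin(kt/2)}{k\sin(t/2)}$. At $t=0$ the two functions take the values $1$ and $0$, and both have $t$-derivative $2\mathrm ik$. For $|y|\le1$ we have $|e^{y+\mathrm it}-1|\gtrsim\|t\|$, which gives
$$|P_k(e^{y+\mathrm it})|+|Q_k(e^{y+\mathrm it})|\lesssim e^{5k|y|}(1+k\|t\|)^{-4}.\tag{12}$$
By Cauchy's estimate with radius $1/k$, the $s$th $t$-derivatives at $y=0$ are $\lesssim k^s(1+k\|t\|)^{-4}$ for $s\le2$.

Let $H(w)=\sum_j\big(a_jP_{k_j}(w/w_j)+b_jQ_{k_j}(w/w_j)\big)$. At each $\theta=\omega_i$ we require
$$H(e^{\mathrm i\theta})=1,\qquad\frac1{2\mathrm ik_i}\frac d{d\theta}H(e^{\mathrm i\theta})=e^{-\mathrm i\alpha(\omega_i)}.\tag{13}$$
This linear system has diagonal blocks $(a_i,b_i)\mapsto(a_i,a_i+b_i)$. By (11), its off-diagonal part has absolute row sums $O(\varepsilon^3)$. For small $\varepsilon$ it therefore has a solution, with $a_j=1+O(\varepsilon)$ and $b_j=O(\varepsilon)$. The polynomial $f=W(1-H)$ satisfies $f(0)=1$ and $f(w_j)=0$.

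*The unit circle.* Here $\operatorname{Re}f$ has the sign of $u(\theta)=\operatorname{Re}\big[e^{\mathrm i\alpha(\theta)}(1-H(e^{\mathrm i\theta}))\big]$. Work on the arc where $w_i$ is nearest. Put $t=\theta-\omega_i\in[-\pi,\pi]$, $k=k_i\ge2$ and $v=1-\operatorname{Re}P_k(e^{\mathrm it})$. Then
$$v\ge1-s_k(t)^2\gtrsim\min\{1,k^2t^2\}.$$
For $|t|\le\pi/k$ this follows from $1-s_k^2=k^{-2}\sum_{0\le a,b<k}(1-\cos(a-b)t)$. For larger $|t|$ it follows from $|s_k|\le1/(k\sin\frac\pi{2k})\le1/\sqrt2$.

Now
$$u-v=\operatorname{Re}\big[(e^{\mathrm i\alpha}-1)(1-H)+P_k(e^{\mathrm it})-H\big].$$
By (10), (11), the derivative bounds and $k\ge1/\gamma$, we have $|(u-v)^{(s)}|\lesssim\varepsilon k^s$ for $s\le2$. Both $u$ and $v$ vanish at $t=0$ together with their first derivatives; for $u$ this follows from (13). Hence $|u-v|\lesssim\varepsilon\min\{1,k^2t^2\}$. We fix $\varepsilon$ so small that $u\ge0$. Then $\operatorname{Re}f\ge0$ on the closed unit disc.

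*The outer circle.* Let $w=e^{\gamma+\mathrm i\theta}$. By (9), for every $j$,
$$|W(w)|\lesssim e^{-\varepsilon h_j}(1+k_j\|\theta-\omega_j\|).$$
If $K\ge20/\varepsilon^2$, then $5k_j\gamma\le\varepsilon h_j/2$. By (12) and (11),
$$|W(w)H(w)|\lesssim\sum_je^{-\varepsilon h_j/2}(1+k_j\|\theta-\omega_j\|)^{-3}\lesssim e^{-\varepsilon K/2}.$$
We fix $K$ so large that $|WH|\le1$ on this circle. Since $\operatorname{Re}W>0$, we get $\operatorname{Re}f\ge-1$ on the circle, and hence inside it. ∎

The next lemma turns a transfer matrix into a law.

**Lemma 4.** *Let $T$ be a real rational $m\times m$ matrix with $T(0)=0$ and no poles in $|w|\le1$. Suppose $T(1/a)Cv=Cv$ whenever $Av=av$ and $|a|=1$. Let $T(w)=wC_0(I-wA_0)^{-1}L_0$ be a minimal real realization, of dimension $\nu$. Then there is a law of order $\nu-n_1$ for which the spectrum of $M(\lambda)$ consists of that of $A_0+\lambda L_0C_0$ and the eigenvalues of $A$ inside the unit circle.*

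**Proof.** Choose coordinates in which $A=\operatorname{diag}(A_1,A_2)$ and $C=[C_1\ C_2]$, where $A_1$ carries the unit-circle eigenvalues. The nonzero eigenvalues of $A_0$ are the reciprocals of the finite poles of $T$, so $A_0$ is Schur. Hence $XA_1-A_0X=L_0C_1$ has a real solution $X$.

If $A_1v=av$, then $C_0Xv=C_0(aI-A_0)^{-1}L_0C_1v=C_1v$. Since $A_1$ is diagonalizable, $C_0X=C_1$ and $(A_0+L_0C_0)X=XA_1$. The kernel of $X$ is $A_1$-invariant and lies in $\ker C_1$, so it is trivial by (A2).

Put
$$A_*=\operatorname{diag}(A_0+L_0C_0,\,A_2),\quad L_*=\begin{bmatrix}L_0\\0\end{bmatrix},\quad C_*=[C_0\ C_2],\quad X_*=\operatorname{diag}(X,I).$$
Then $A_*X_*=X_*A$ and $C_*X_*=C$. Since $C$ is onto, the columns of $X_*$ can be completed to a basis by vectors from $\ker C_*$. In this basis $(A_*,L_*,C_*)$ has the form (1). Finally, $A_*+(\lambda-1)L_*C_*$ is block triangular, with diagonal blocks $A_0+\lambda L_0C_0$ and $A_2$. ∎

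We always apply Lemma 4 together with the identity
$$\det\big(I-w(A_0+\lambda L_0C_0)\big)=\det(I-wA_0)\det(I-\lambda T(w)).\tag{14}$$
It remains to share the frequencies among the $m$ outputs.

**Lemma 5.** *Let $\gamma_*=1/(2me^K\tau)$. There are sets $S_1,\dots,S_m$ of unit-circle eigenvalues of $A$ such that $S_{m+1-l}=\overline{S_l}$, each eigenvalue of multiplicity $\nu$ belongs to at least $\nu$ of the sets, and each set satisfies (8) with $\gamma=\gamma_*$.*

**Proof.** Call a gap $\theta_{j+1}-\theta_j$ *wide* if it is a largest one among some $m$ consecutive gaps. Wide gaps are positive. They cut the circle into clusters of at most $m$ eigenvalues, counted with multiplicity. Conjugation permutes the clusters and reverses the order within them.

For each pair of distinct conjugate clusters, list the members of one in order. Put the $t$th member in $S_t$ and its conjugate in $S_{m+1-t}$. For a self-conjugate cluster of size $s$, do the same for $t\le\lceil s/2\rceil$. This gives the first two properties, and each set receives at most one point from each cluster.

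A point of $S_l$ is thus separated from the rest of $S_l$ by the wide gaps that border its cluster. A wide gap is at least $\delta_j/m$, where $\delta_j$ is the sum of $m$ consecutive gaps among which it is largest. Each $j$ arises in this way from at most $m$ gaps. Since $Km\gamma_*\le1/\tau$,
$$\sum_{w_j\in S_l}e^{K\gamma_*/d_j}\le2\sum_{\text{wide gaps }g}e^{K\gamma_*/g}\le2m\sum_{j=1}^{n_1}e^{Km\gamma_*/\delta_j}\le2m\tau .$$
Multiplying by $\gamma_*e^K$ gives (8). ∎

**Algorithm 1.** Given $(C,A)$, construct a law as follows.

*Step 1.* Form $S_1,\dots,S_m$ by Lemma 5. For $l\le(m+1)/2$, take $f_l$ from Fact 1 for $S_l$ and $\gamma_*$. For $l<(m+1)/2$, set $f_{m+1-l}(w)=\overline{f_l(\bar w)}$. For $l=(m+1)/2$, replace $f_l(w)$ by its average with $\overline{f_l(\bar w)}$.

*Step 2.* Let $J$ be the $m\times m$ order-reversing permutation matrix and let $\Pi=(1+\mathrm i)I+(1-\mathrm i)J$. Put
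$$B_l=\frac{1-f_l}{1+f_l},\qquad T_0=\Pi\operatorname{diag}(B_1,\dots,B_m)\Pi^{-1}.$$
(Since $\bar\Pi=\Pi J$, the matrix $T_0$ is real rational.)

*Step 3.* Choose a real polynomial matrix $U(w)$ with $\det U=1$ such that, at each unit-circle eigenvalue $a$ of $A$,
$$U(1/a)\ker\big(I-T_0(1/a)\big)\supseteq C\ker(A-aI).$$

*Step 4.* Apply Lemma 4 to $T=UT_0U^{-1}$.

Step 3 can always be carried out. By Lemma 5, the kernel on the left has dimension at least the multiplicity of $a$. So there are suitable values $U(1/a)$ of determinant one, real at real points and conjugate at conjugate points. For each real point or conjugate pair, factor the value into elementary matrices $I+\beta e_ie_j^T$ with $i\ne j$, using real factors at a real point. Replace each $\beta$ by a real polynomial that equals $\beta$ at the point concerned and vanishes at all other nodes except its conjugate. The product of all these matrices is $U$.

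We can now state the main result.

**Theorem 3.** *Assume (A1) and (A2), and define $\tau$ by (2).*

*(a) Let $\Lambda$ be connected, with at least $2m+2$ distinct eigenvalues. There is a constant $c(\Lambda,m)$ such that every universal law, of any order, satisfies*
$$\gamma(\Lambda)\le\frac{c(\Lambda,m)}\tau .$$

*(b) The law of Algorithm 1 is universal. For an absolute constant $c_0>0$ and every connected $\Lambda$, it satisfies*
$$\gamma(\Lambda)\ge\min\Big\{\frac{c_0}{m\tau}\cdot\frac{1-\sigma(\Lambda)}{1+\sigma(\Lambda)},\ \log\frac1{\rho_s}\Big\}.$$

*In particular, if all eigenvalues of $A$ are on the unit circle, the best rate of a universal law on a network as in (a) is $1/\tau$, up to factors that depend only on $\Lambda$ and $m$.*

**Proof.** Part (a) follows from Lemma 3 and Theorem 2.

For (b), the minimum principle on the annulus gives $\operatorname{Re}f_l(w)\ge-\log|w|/\gamma_*$ for $1\le|w|\le e^{\gamma_*}$. Let $\sigma=\sigma(\Lambda)$ and $\beta=(1-\sigma)/(1+\sigma)\le1$. Then $\operatorname{Re}f_l>-\beta$ in the disc $|w|<e^{\beta\gamma_*}$, so $T$ has no poles there. Also $T(0)=0$, and Step 3 gives $T(1/a)Cv=Cv$ for the eigenvectors in Lemma 4. Thus Step 4 is legitimate.

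For $|\lambda|\le\sigma$ we have $\operatorname{Re}\frac{1-\lambda}{1+\lambda}\ge\beta$. Hence
$$\det(I-\lambda T)=\prod_{l=1}^m\frac{1+\lambda}{1+f_l}\Big(\frac{1-\lambda}{1+\lambda}+f_l\Big)$$
has no zeros in the same disc. By (14), $\varrho(A_0+\lambda L_0C_0)\le e^{-\beta\gamma_*}$. Lemma 4 now gives (b) with $c_0=e^{-K}/2$. ∎

Suppose the controllers start at zero, and let $r^T\Lambda=r^T$ with $r^T\mathbf 1=1$. The weighted average $\sum_ir_i(x_i,\eta_i)$ evolves under $\mathbf A$. So the systems synchronize to $A^k\sum_ir_ix_i(0)$, the same bounded trajectory as in [1].

**Remark.** The limit is caused by universality. Let $m=1$, $n_1=n$ and $R=\sigma^{-1/n}$. With $a$ running over the eigenvalues of $A$, put
$$b(w)=\prod_a\frac{R(1-aw)}{R^2-aw},\qquad T=\frac{\sigma-b}{\sigma(1-\sigma b)} .$$
Then $T$ has degree $n$, $T(0)=0$, $T(1/a)=1$, and $|T|<1/\sigma$ in $|w|<R$. Lemma 4 gives a static gain with $\gamma_\sigma\ge n^{-1}\log(1/\sigma)$, however large $\tau$ is. This is the rate that corresponds to the product condition of [4, 7].

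## 7 The harmonic oscillator

The oscillator shows that the constants in (5), and in the first inequality of (6) for $m=1$, cannot be improved. Let $A$ be the rotation of the plane by $\theta\in(0,\pi/2)$, and let $C=[1\ 0]$. Then $m=1$ and $\delta=2\theta$.

The algorithm of [1] gives $L=AC^T$, so $M(0)=A(I-C^TC)$ has eigenvalues $0$ and $\cos\theta$. Its rate on the complete network is $-\log\cos\theta\sim\theta^2/2$.

**Theorem 4.** *Consider this oscillator.*

*(a) For each even $q\ge0$ with $(q+2)\theta\le\pi$, some universal law of order $q$ attains equality in (5) on the complete network, with $N=2$ and $\ell=2\theta$. In particular, the largest rate of a universal static gain on any network is $\log\frac{1+\tan(\theta/2)}{1-\tan(\theta/2)}$.*

*(b) For fixed $\sigma\in(0,1)$, the supremum of $\gamma_\sigma$ over all universal laws is $(1+o(1))\frac\theta\pi\log\frac1\theta$ as $\theta\to0$.*

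**Proof.** (a) Let $\nu=q+2$, and define $\rho\in[0,1)$ by $\frac{1-\rho}{1+\rho}=\tan\frac\theta2\cot\frac\pi{2\nu}$. Put
$$b(w)=\frac{w-\rho}{1-\rho w},\qquad T=\frac{\rho^\nu-b^\nu}{1+\rho^\nu}.$$
Then $b(e^{\pm\mathrm i\theta})=e^{\pm\mathrm i\pi/\nu}$, so $T(e^{\pm\mathrm i\theta})=1$. Since $\nu$ is even, $T(0)=0$. Also $T$ has degree $\nu$, and $|T|\le1$ on the closed unit disc. Lemma 4 and (14) give a universal law of order $q$. Every eigenvalue of its $M(0)$ equals $\rho$, which is equality in (5).

(b) The upper bound follows from the first inequality of (6), since either $\gamma_\sigma\le\theta$ or $1-e^{-\gamma_\sigma}\ge1-e^{-\theta}$.

For the lower bound, let $\xi=\log(1/\theta)$ and $k=\lceil(\pi/2+1/\xi)/\theta\rceil$. Let $c=\cos k\theta$ and $s=\sin k\theta$, so that $-cs\sim1/\xi$. Put
$$h(w)=\tfrac12+c^2-2cw^k+\tfrac12w^{2k},\qquad \varepsilon=\frac{\tan(\theta/2)}{-cs},\qquad f(w)=\frac{1-w}{1+w}+\varepsilon h(w).$$
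We have $\operatorname{Re}h(e^{\mathrm it})=(\cos kt-c)^2$ and $h(e^{\mathrm i\theta})=-\mathrm ics$. Thus $\operatorname{Re}f>0$ in the open unit disc and $f(e^{\pm\mathrm i\theta})=0$. The function
$$T=\frac{f(0)-f}{f(0)+f}=\frac{2w+\varepsilon(1+w)(h(0)-h)}{2+\varepsilon(1+w)(h(0)+h)}$$
meets the hypotheses of Lemma 4 and is bounded by $1$ on the unit disc. It therefore defines a universal law.

Define $R$ by $R^{2k}=1/(\theta\xi^2)$, so that $R\to1$. Since $\varepsilon\sim\theta\xi/2$, we have $\varepsilon h=O(1/\xi)$ on $|w|\le R$. Hence $T(w)=w+o(1)$ uniformly there. For small $\theta$ it follows that $T$ is analytic and $|T|<1/\sigma$ on this disc. By (14),
$$\gamma_\sigma\ge\log R=\frac{\xi-2\log\xi}{2k}\sim\frac\theta\pi\log\frac1\theta .\qquad\blacksquare$$

When $(q+2)\theta=\pi$, the law in (a) has $\rho=0$ and synchronizes the complete network in finite time. So Theorem 3(a) does need some hypothesis on $\Lambda$.

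## 8 Dual problem

In the dual problem of [1], the full state is coupled and the input is restricted:
$$x_i^+=A^Tx_i+C^Tu_i,\qquad z_i=\sum_{j=1}^p\lambda_{ij}(x_j-x_i).$$
Here (A2) says that $(A^T,C^T)$ is stabilizable with $m$ independent inputs. Every law of order $q$ for this array can be written as
$$\eta_i^+=F^T\eta_i+D^Tz_i,\qquad u_i=E^T\eta_i+L^Tz_i .$$

**Theorem 5.** *Under (A1) and (A2), Theorems 1–4 hold for the dual array, with each law $(F,E,D,L)$ replaced by the law just displayed.*

**Proof.** The matrix that governs a nontrivial eigenvalue $\lambda$ is
$$\begin{bmatrix}A^T+(\lambda-1)C^TL^T&C^TE^T\\(\lambda-1)D^T&F^T\end{bmatrix}=Y\,M(\lambda)^T\,Y^{-1},\qquad Y=\operatorname{diag}\big(I_n,(\lambda-1)I_q\big).$$
The two laws thus have the same rate on every connected network. ∎
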